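# Guaranteed Precision: Arrival Order Inference Against Every Feasible History

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A snapshot of a growing network is compatible with a great many arrival orders. In preferential attachment graphs, these feasible histories are unanimous on only a vanishing fraction of the vertex pairs. We ask what precision can nevertheless be guaranteed against all of them at once.

Consider the Barabási–Albert graph with $n$ vertices and a fixed number $m\ge2$ of edges per arrival. Among partial orders that compare at least a fraction $\varepsilon$ of the pairs, the least worst-case error has order $\varepsilon^{(m-1)/2}$ in probability, whenever $\varepsilon\gg n^{-2/(m+1)}$. Below a small constant multiple of this threshold it is zero with high probability. A randomized polynomial-time estimator attains the rate. For trees ($m=1$), no order of constant density can guarantee precision above $1/2+o(1)$.

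We also prove two further high-probability results for fixed $m$. Every feasible history, and hence every maximum likelihood order, misorders at most a fraction $21/m$ of the pairs. For $m\ge2$, the order formed by the unanimous pairs has dimension $n^{(m-1)/(m+1)+o(1)}$.

**Keywords.** Preferential attachment graphs, partial order, linear extension, minimax estimation, order dimension

## 1 INTRODUCTION

The order in which the nodes of a network arrived is often unrecorded and must be inferred from the final graph. Magner, Sreedharan, Grama and Szpankowski [1] proposed to answer with a partial order. They judge it by its *density*, the fraction of pairs it compares, and its *precision*, the fraction of those comparisons that are correct.

They obtain two kinds of assurance. A *perfect* pair has the same order in every history compatible with the graph, but perfect pairs have vanishing density. Their other estimators have positive density, but are assessed by averaging over the hidden history.

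There is a natural option between these. A collection of comparisons may be 99% correct in every possible history, even if almost none of its members is individually certain. Such a statement survives an opponent who sees the graph and our answer, and then proposes the most damaging history that fits the graph. We determine how dense such a collection can be.

**Barabási–Albert model.** We use the model $\mathcal{PA}(n,m)$ of [1]. The graph $G_1$ is vertex 1 with $m$ loops. Vertex $s+1$ sends $m$ conditionally independent edges into $G_s$, each ending at $k$ with probability $\deg_s(k)/(2ms)$. We observe $G=G_n$ with its labels uniformly permuted.

**Our Contributions.**

- We determine the optimal guaranteed error, up to constants depending on $m$, for every fixed $m\ge2$. It has order $\varepsilon^{(m-1)/2}$ in probability for densities $\varepsilon\gg n^{-2/(m+1)}$, and it vanishes below a constant multiple of that scale (Theorem 3.1). A polynomial-time estimator attains the rate (Theorem 3.2).
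- We show that two edges per arrival are needed. In trees, the guaranteed precision at constant density is at most $1/2+o(1)$ (Proposition 3.3).
- Maximum likelihood is set aside in [1] because it has too many solutions. We show that all of them have error $O(1/m)$, which is the best possible order for a guarantee on total orders (Theorem 3.4).
- For $m\ge2$, we find the exponent of the number of histories needed to refute every imperfect pair (Corollary 3.5).

**Prior Related Work.** The precision–density framework is developed in [1, 2], and the number of feasible histories is estimated in [3]. For trees, Crane and Xu [4] infer the history from its posterior distribution. Briend et al. [5] and Bäumler et al. [6] obtain risk and tail bounds for estimated arrival times. The error guarantees in these works are probabilistic statements about the true history. We know of no earlier bounds on the precision that can be guaranteed over all feasible histories.

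Janson [7] and Burghart [8] study the vertices reachable from a given vertex in uniform attachment graphs. For a closely related preferential attachment model, Janson and Lo [9] show that vertex $n$ reaches on the order of $n^{(m-1)/(m+1)}$ vertices. The exponent in our count of perfect pairs is theirs. Our main task is different: we must control reachability for exponentially many sets simultaneously.

Several ideas come from order theory. Felsner and Reuter [10] study the largest distance between two linear extensions of a poset. Our random history adapts the random linear extensions used to bound dimension [11] and fractional dimension [12]. Erdős, Kierstead and Trotter [13] study the dimension of random bipartite orders. For independently sampled comparisons, the accuracy of all consistent orders follows from learning-theoretic bounds; see, for example, [14].

## 2 PROBLEM FORMULATION

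We name vertices by their true arrival times; the estimator does not see these names. The older endpoint of a non-loop edge is a *parent* of the younger one. Write $u\prec v$ if $u$ is reached from $v$ by one or more steps to a parent. We then call $u$ an *ancestor* of $v$, and $v$ a *descendant* of $u$. (In [1], "descendant" has the opposite meaning.)

We use three facts from [1, Sections 3.2 and 3.3].

- The Peeling algorithm recovers $\prec$ from the observed graph.
- The *feasible histories*, meaning the arrival orders of positive likelihood, are the linear extensions of $\prec$. We denote their set by $\Gamma$.
- The pair $(u,v)$ is perfect exactly when $u\prec v$.

**Measures for evaluating partial orders.** We regard a strict partial order $\sigma$ as a set of pairs $(u,v)$, each claiming that $u$ arrived before $v$. Its density is $|\sigma|/\binom n2$. Its *guaranteed error* is

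$$
\operatorname{err}(\sigma)=\max_{\tau\in\Gamma}\frac{|\{(u,v)\in\sigma:\tau(u)>\tau(v)\}|}{|\sigma|},
$$

and its *guaranteed precision* is $1-\operatorname{err}(\sigma)$. The optimal curve is

$$
e_*(\varepsilon)=\min\Big\{\operatorname{err}(\sigma):|\sigma|\ge\varepsilon\tbinom n2\Big\}.
$$

This quantity depends only on the unlabeled graph. The random graph model enters only in deciding which graphs are typical.

**Notation.** Throughout, $m$ is fixed, and

$$
h=\frac{m-1}{2},\qquad \nu=\frac{h}{h+1}=\frac{m-1}{m+1},\qquad \varepsilon_0=n^{\nu-1}=n^{-2/(m+1)}.
$$

Positive constants $c,C$ depend only on $m$ unless indicated, and may change between occurrences. "With high probability" (w.h.p.) refers to $n\to\infty$.

## 3 MAIN RESULTS

### 3.1 The guaranteed precision curve

**Theorem 3.1 (Optimal guaranteed error).** *Fix $m\ge2$. There are $c,C>0$ such that, for every sequence $\varepsilon=\varepsilon(n)\in(0,1]$:*

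1. *W.h.p., $e_*(\varepsilon)\le C\varepsilon^{h}$.*
2. *If $0<\eta<1$ and $\eta\varepsilon\ge C\varepsilon_0$, then $e_*(\varepsilon)\ge c(\eta\varepsilon)^{h}$ with probability at least $1-\eta$.*
3. *If $\varepsilon\le c\varepsilon_0$, then w.h.p. $e_*(\varepsilon)=0$.*

In particular, for every $\delta>0$, a guaranteed precision of $1-\delta$ is available at a density that does not depend on $n$.

The exponent has a simple interpretation. A vertex born near time $\varepsilon n$ has about $\varepsilon^{-(h+1)}$ descendants, and a history that postpones the vertex must postpone them too. The opponent should therefore be able to postpone about $n\varepsilon^{h+1}$ of the $\varepsilon n$ old vertices, a fraction $\varepsilon^h$, before most young vertices must move with them.

The difficulty is that the opponent chooses these vertices. It can seek out ones with few descendants, or with heavily overlapping descendants. The estimator must exclude both possibilities.

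### 3.2 An estimator

The estimator selects a set $A$ of old vertices and a set $B$ of young vertices. It claims that all of $A$ precedes all of $B$. The sets are built from a sampled history, but the guarantee covers every history.

**Algorithm 1** (input: the observed graph and $\varepsilon$)

1. Recover $\prec$ by Peeling. If $\varepsilon\le c\varepsilon_0$, set $\sigma$ equal to $\prec$ and go to step 4.
2. Sample a history from the posterior distribution, and relabel the graph accordingly (Section 4.6).
3. Construct $A$ and $B$ as in Section 4.4, with $t=\lceil C_3\varepsilon n\rceil$ as in Section 4.5. Set $\sigma=A\times B$.
4. Return $\sigma$. If a step is inapplicable or fails, or $\sigma$ has density below $\varepsilon$, return any total order instead.

**Theorem 3.2 (Efficient estimation).** *For fixed $m\ge2$, Algorithm 1 runs in expected polynomial time. Its output has density at least $\varepsilon$, and w.h.p. has guaranteed error at most $C\varepsilon^h$.*

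### 3.3 Trees, total orders and dimension

**Proposition 3.3 (Trees).** *If $m=1$ and $\varepsilon\gg(\log n)/n$, then w.h.p. $e_*(\varepsilon)\ge1/2-o(1)$.*

*Proof.* Take two preorder traversals of the tree that visit the children of each vertex in opposite orders. Both are feasible, and every imperfect pair is wrong in at least one of them. W.h.p. there are only $O(n\log n)$ perfect pairs [1, Theorem 5.1]. ∎

**Theorem 3.4 (Total orders).** *Fix $m\ge1$. W.h.p., every feasible history disagrees with the true order on at most $(21/m)\binom n2$ pairs. Consequently, every feasible history has guaranteed error at most $42/m$. On the other hand,*

$$
\liminf_{n\to\infty}\mathbb E\,e_*(1)\ge\frac1{2m+4}.
$$

The upper bound is informative only for large $m$. It applies to every maximum likelihood order, and to the Peeling order with arbitrary tie-breaking.

The *dimension* of $\prec$ is the least number of feasible histories whose common pairs are exactly the perfect pairs. For $m=1$ it is at most 2, by the proof of Proposition 3.3.

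**Corollary 3.5 (Perfect pairs).** *Fix $m\ge2$. The number of perfect pairs is at most $Cn^{1+\nu}$ in expectation and at least $cn^{1+\nu}$ w.h.p. The dimension of $\prec$ is $n^{\nu+o(1)}$ w.h.p.*

The first assertion gives the polynomial bound conjectured in [1, Section 5.1], with the exponent indicated by [9].

## 4 ANALYSIS OF ALGORITHMS, PROOFS

We assume $m\ge2$, except in Lemma 4.2 and Section 4.7.

### 4.1 Pointers and ancestors

We use the standard half-edge representation [15]. Call the $2ms$ half-edges of $G_s$ *slots*. Each edge of vertex $s+1$ has a *pointer*, which selects a uniform slot of $G_s$; the edge goes to the owner of that slot. The edge creates a *tail slot* at $s+1$ and a *head slot* at the parent. We index slots by the edges that create them, so all pointers are independent.

For $u<v$, let $N(u,v)$ be the number of vertices $w$ with $w>u$ and $w\preceq v$.

**Lemma 4.1 (Counting ancestors).** *For $u<v$ and each integer $\ell\ge1$,*

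$$
\mathbb E\,N(u,v)^\ell\le C_\ell(v/u)^{\ell h},\qquad \Pr[u\prec v]\le C(v/u)^h/u.
$$

*Proof.* Activate the $m$ pointers of $v$, and process $s=v-1,\dots,2$ in turn. At stage $s$, reveal which active pointers select slots created at time $s$, and deactivate those pointers. If one of them selects a tail slot, activate all $m$ pointers of $s$. Otherwise, activate the pointers of the edges whose head slots were selected.

Let $Z_s$ be the number of active pointers before stage $s$. Given what has been revealed, they are independent and uniform on the slots of $G_s$. So the number $Y_s$ selecting a tail slot of $s$ is $\operatorname{Bin}(Z_s,1/(2s))$. Moreover, $s\prec v$ exactly when $Y_s\ge1$, and $Z_{s-1}\le Z_s+2hY_s$.

We may therefore couple $(Z,Y)$ below the process

$$
\hat Z_{v-1}=m,\qquad \hat Z_{s-1}=\hat Z_s+2h\hat Y_s,\qquad \hat Y_s\sim\operatorname{Bin}(\hat Z_s,1/(2s)).
$$

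Then $N(u,v)\le1+\sum_{u<s<v}\hat Y_s\le\hat Z_u$. Expanding the $\ell$th power gives

$$
\mathbb E[\hat Z_{s-1}^\ell\mid\hat Z_s]\le\Big(1+\frac{\ell h}{s}+\frac{C_\ell}{s^2}\Big)\hat Z_s^\ell+\frac{C_\ell}{s}\hat Z_s^{\ell-1}.
$$

Thus $M_\ell(s)=(s/v)^{\ell h}\,\mathbb E\hat Z_s^\ell$ satisfies

$$
M_\ell(s-1)\le(1+C_\ell/s^2)M_\ell(s)+C_\ell s^{-1}(s/v)^hM_{\ell-1}(s).
$$

Since $\sum_{s\le v}s^{-1}(s/v)^h\le C$, induction from $M_0=1$ bounds each $M_\ell$ uniformly in $s$ and $v$. Finally, $\Pr[u\prec v]\le\mathbb E\hat Z_u/(2u)$ for $u\ge2$, and the claimed bound is trivial for $u=1$. ∎

Taking $\ell=3$, we obtain

$$
\Pr[u\prec v]\le C(n^\nu/u)^{h+1},\qquad \Pr[N(u,v)>j]\le C(nj^{-1/h}/u)^{3h}.
$$

Both exponents exceed 1. For $\beta>1$ we have $\sum_{u\ge1}\min\{1,(x/u)^\beta\}\le x\beta/(\beta-1)$. Hence

$$
\mathbb E|\{(u,v):u\prec v\}|\le Cn^2\varepsilon_0,\qquad
\mathbb E|\{(u,v):u<v,\ N(u,v)>j\}|\le Cn^2j^{-1/h}. \tag{1}
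$$

### 4.2 Proof of Theorem 3.1(2)

Call $(u,v)$ *$j$-protected* if $u<v$ and either $u\prec v$ or $N(u,v)>j$.

**Lemma 4.2 (A random history).** *For every graph $G$ of the model and every integer $j\ge1$, there is a random $\tau\in\Gamma$ such that each pair $(u,v)$ that is not $j$-protected satisfies*

$$
\Pr[\tau(u)>\tau(v)]\ge\frac1{j+1}\Big(1-\frac1{j+1}\Big)^j\ge\frac1{e(j+1)}.
$$

*Proof.* Mark each vertex independently with probability $1/(j+1)$. Let $g(v)$ be the largest marked $w\preceq v$, or 0 if there is none. Sort the vertices lexicographically by $(g(v),v)$. This history is feasible, since $u\prec v$ implies $g(u)\le g(v)$ and $u<v$.

If $u>v$ and $u$ is marked, then $g(u)=u>g(v)$. Suppose instead that $u<v$, $u\not\prec v$ and $N(u,v)\le j$. Then $g(u)>g(v)$ whenever $u$ is marked and none of the vertices counted by $N(u,v)$ is marked. ∎

By (1) and Markov's inequality, the probability that more than $\frac\varepsilon2\binom n2$ pairs are $j$-protected is at most $C_1(\varepsilon_0+j^{-1/h})/\varepsilon$, for a constant $C_1\ge1$. This is at most $\eta$ if

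$$
\eta\varepsilon\ge2C_1\varepsilon_0\qquad\text{and}\qquad j=\big\lceil(2C_1/(\eta\varepsilon))^h\big\rceil.
$$

Outside that event, at least half the pairs of any $\sigma$ of density at least $\varepsilon$ are unprotected. Averaging over the history of Lemma 4.2 gives

$$
\operatorname{err}(\sigma)\ge\frac1{2e(j+1)}\ge c(\eta\varepsilon)^h.\qquad∎
$$

### 4.3 Growth of descendant sets

Fix a starting time $t$ and a set $X\subseteq[t]$. Set $R_t(X)=X$. Obtain $R_{s+1}(X)$ from $R_s(X)$ by adding $s+1$ if it has a parent in $R_s(X)$.

Let $W_s(X)$ be the total degree of $R_s(X)$ in $G_s$, and put $y_s=W_s(X)/(2ms)$. The function $W_s$ is subadditive in $X$. Define

$$
\varphi(y)=(1-y)^{-2h}-1,\qquad \varphi(1)=\infty.
$$

**Lemma 4.3 (Growth).** *Condition on the process up to time $t$, and suppose $W_t(X)\ge x>0$. Let $s\ge t$ and $0<\omega\le1/2$. With probability at least $1-2\exp(-cx\omega^2)$,*

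$$
\varphi(y_s)\ge c\min\{\omega^{-2h},\ (x/t)(s/t)^h\}.
$$

*Proof.* By decreasing $c$, we may assume that $x\omega^2$ exceeds any given constant. Put $a=x/(8mt)\le1/4$. Then $\min\{y_t,1-\omega\}\ge2a$ and $1/t\le\min\{a,\omega\}/2$.

At step $i\to i+1$, write $w=1-y_i$. The increment of $W$ is $\xi+m\mathbf 1_{\{\xi\ge1\}}$, where $\xi\sim\operatorname{Bin}(m,y_i)$. With expectations conditional on the past,

$$
|\Delta y|\le\frac1{i+1},\qquad \mathbb E\Delta y=\frac{w-w^m}{2(i+1)},\qquad \mathbb E(\Delta y)^2\le\frac{Cy_i}{i^2}.
$$

Let $\Phi=\log\varphi$. Then $\Phi'(y_i)=2h/(w-w^m)$, so

$$
\Phi'(y_i)\,\mathbb E\Delta y=\frac h{i+1}.
$$

Call the step *regular* if $a\le y_i\le1-\omega$. Note that $w-w^m\ge wy_i$. During a regular step, we therefore have $|\Phi'|\le C/(y_i\omega)$ and $|\Phi''|\le C/(y_i\omega)^2$ between $y_i$ and $y_{i+1}$. Taylor's theorem gives

$$
\mathbb E\Delta\Phi\ge\frac h{i+1}-\frac C{i^2a\omega^2},\qquad
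\mathbb E(\Delta\Phi)^2\le\frac C{i^2a\omega^2},\qquad
|\Delta\Phi|\le\frac C{ta\omega}.
$$

Summing $\Delta\Phi-\mathbb E\Delta\Phi$ over the regular steps gives a martingale. Its increments and its total predictable variance are at most $C/(x\omega^2)$. By Freedman's inequality [16], it stays in $[-0.1,0.1]$ with probability at least $1-2\exp(-cx\omega^2)$. On this event, if steps $i,\dots,k-1$ are all regular, then

$$
\Phi(y_k)\ge\Phi(y_i)+h\log\frac{k+1}{i+1}-0.3.
$$

Until $y$ first falls below $a$, each maximal run of regular steps begins either at time $t$ or just after $y$ exceeded $1-\omega$. In the second case it begins with $y\ge1-\omega-1/t$, so with $\Phi\ge\Phi(1-\omega)-0.1$. Hence, up to and including the first time $y$ falls below $a$,

$$
\Phi(y_k)\ge\min\Big\{\Phi(1-\omega),\ \Phi(y_t)+h\log\frac{k+1}{t+1}\Big\}-0.4. \tag{2}
$$

Convexity gives $\varphi(2a)\ge2\varphi(a)$, so the right side exceeds $\Phi(a)$. Thus $y$ never falls below $a$, and (2) holds at $k=s$. To conclude, use $\varphi(y_t)\ge y_t\ge x/(2mt)$ and $\varphi(1-\omega)\ge\omega^{-2h}/2$. ∎

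Take $\omega=1/2$ and use $\varphi(y)\le Cy$ on $[0,1/2]$. This gives a constant $c_1>0$ with

$$
\Pr\big[W_s(X)<c_1\min\{s,\ x(s/t)^{h+1}\}\big]\le2e^{-c_1x}. \tag{3}
$$

### 4.4 The old set and the young set

Relative to a time $s$, call a pointer of a vertex in $(s/2,s]$ *early* if it selects a slot of $G_{\lfloor s/2\rfloor}$. The *late data at time $s$* record which of these pointers are early, and which slots the others select.

The late data are independent of the process up to time $\lfloor s/2\rfloor$. Given both, the early pointers are independent and uniform on the slots of $G_{\lfloor s/2\rfloor}$.

**Lemma 4.4 (Packing).** *Fix a rooted tree $F$. With probability tending to 1 as $s\to\infty$, the interval $(s/2,s]$ contains at least $c_Fs$ vertex-disjoint copies of $F$, where $c_F>0$. The copies preserve the parent relation, and each of their vertices has an early pointer. They can be computed from the late data in polynomial time.*

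*Proof.* Number the vertices of $F$ as $1,\dots,f$, with parents before children. Split $(s/2,s]$ into $f$ consecutive intervals of length at least $s/(3f)$. Start a copy at each vertex of the first interval whose first pointer is early. Each vertex qualifies independently with probability at least $1/3$.

Suppose $M=\Omega(s)$ copies have been built through vertex $i-1$. Scan the $i$th interval. A vertex extends a copy not yet extended in this round if:

- its first pointer is early; and
- its second pointer selects a tail slot of the vertex playing the parent of $i$ in that copy.

While at most $M/2$ copies have been extended, this has probability at least $M/(12s)$. By Chernoff's bound, at least $M/(72f)$ copies are extended with probability $1-e^{-\Omega(s)}$. Discard the others and continue. ∎

**Parameters.** For an integer $t=t(n)$, put

$$
\Lambda=(n/t)^h,\qquad K=t/\Lambda,\qquad T=\big\lceil t\Lambda^{1/(10(h+1))}\big\rceil,\qquad \lambda=(T/t)^{h+1}.
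$$

In this subsection we assume

$$
\Lambda\ge\Lambda_0\qquad\text{and}\qquad\liminf_{n\to\infty}K>0, \tag{4}
$$

where $\Lambda_0$ is a sufficiently large constant depending only on $m$. Then $t\to\infty$ and $\Lambda=O(t)$. For large $n$, we also have $T\le n/2$ and $\Lambda^{1/10}\le\lambda\le2\Lambda^{1/10}$. The constants $c_A,c_B,C_2$ below depend only on $m$.

**Lemma 4.5 (An old set with little overlap).** *W.h.p., the pointers up to time $T$ determine, in polynomial time, a set $A\subseteq[t]$ with $|A|\ge c_At$ and the following property. For every $S\subseteq A$ with $|S|\le t/\lambda^5$, the descendants of $S$ in $G_T$ have total degree at least $\lambda|S|$ in $G_T$.*

*Proof.* Let $q=2m+1$, and choose an integer $L_0$ with $c_1L_0\ge\log(8q)$. Let $F$ consist of a root with $q$ children, called *buds*, each of which has $L_0$ children. Apply Lemma 4.4 at time $t$ and condition on the process up to then. All processes $R_s$ in this proof start at time $t$.

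Call a bud $b$ *heavy* if $W_T(\{b\})\ge\lambda$, and *light* otherwise. Let $A$ be the set of roots whose buds are all heavy.

*Size of $A$.* Put $j=\lceil\log t\rceil$, so that $j\lambda=o(t)$. A set $X$ of $j$ buds has $W_t(X)\ge jL_0$. If they are all light, then $W_T(X)<j\lambda$. By (3), this has probability at most $2(8q)^{-j}$.

If at least a fraction $1/(2q)$ of all buds are light, then at least a fraction $(4q)^{-j}$ of the $j$-sets of buds are entirely light. By Markov's inequality, this has probability at most $2^{1-j}$. So w.h.p. at least half the roots belong to $A$.

*Few collisions.* Fix any set $S$ of $k$ roots, and let $X$ be its $qk$ buds. Call vertex $s+1>t$ a *collision* if at least two of its edges go into $R_s(X)$. While $W_s(X)<\lambda k$, the conditional probability of a collision is at most

$$
\binom m2\Big(\frac{\lambda k}{2ms}\Big)^2\le\frac{\lambda^2k^2}{8s^2}.
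$$

These bounds sum to at most $\lambda^2k^2/(4t)$. Hence $2k$ or more collisions occur at such steps with probability at most

$$
\frac{(\lambda^2k^2/(4t))^{2k}}{(2k)!}\le(\lambda^2k/t)^{2k}.
$$

There are at most $(et/k)^k$ choices for $S$. Since $\lambda\ge2e$, the union bound over all $k\le t/\lambda^5$ is

$$
\sum_{k\le t/\lambda^5}(e\lambda^4k/t)^k\le\frac{e\lambda^4}{t}\sum_{k\ge1}k\,2^{1-k}=o(1).
$$

Assume from now on that none of these events occurs.

*Expansion.* Let $S\subseteq A$ have size $k\le t/\lambda^5$, and suppose that $W_T(X)<\lambda k$. Then there are fewer than $2k$ collisions by time $T$.

Call a vertex of $R_T(\{b\})$ *private to $b$* if it lies in no $R_T(\{b'\})$ with $b'\in X\setminus\{b\}$. The bud $b$ is private to itself. By induction on birth time, so is every vertex of $R_T(\{b\})$ born before the first collision in that set. That first collision, if it exists, therefore has a parent private to $b$.

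A collision has at most $m$ parents, so at most $2km$ of the sets $R_T(\{b\})$ contain a collision. At least $qk-2km=k$ of them remain. These are pairwise disjoint, and each has total degree at least $\lambda$. This contradicts $W_T(X)<\lambda k$. ∎

To define the young set, put $\gamma=30m$ and $L=2h\gamma$. Apply Lemma 4.4 at time $n$ to a path with $L$ vertices, rooted at one end. Let $B$ consist of the youngest vertex of each copy. W.h.p., $|B|\ge c_Bn$.

For $S\subseteq A$, let $U(S)$ be the number of vertices of $B$ that have no ancestor in $S$.

**Lemma 4.6 (Uniform coverage).** *W.h.p., every $S\subseteq A$ with $K\le|S|\le\Lambda^{1/\gamma}K$ satisfies*

$$
U(S)\le C_2\,n\,(|S|/K)^{-\gamma}.
$$

*Proof.* Condition on the pointers up to time $T$, assuming the conclusion of Lemma 4.5, and on the late data at time $n$. This fixes $A$ and $B$.

Fix $S$, and write $k=|S|$ and $r=k/K$. For large $\Lambda_0$ we have $k\le t/\lambda^5$. Apply Lemma 4.3 from time $T$ to the descendants of $S$ in $G_T$, with

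$$
x=\lambda k,\qquad s=\lfloor n/2\rfloor,\qquad \omega=\tfrac12r^{-1/(2h)}.
$$

Here $\omega^{-2h}\ge r$ and

$$
(x/T)(s/T)^h=ks^h/t^{h+1}\ge3^{-h}r.
$$

Also $x\omega^2\ge\lambda k/(4r^2)\ge k\Lambda^{1/15}/4$. So, except with probability $2\exp(-ck\Lambda^{1/15})$, we have $\varphi(y_s)\ge cr$, and hence

$$
(1-y_s)^L\le(cr)^{-\gamma}.
$$

Now condition also on the process up to time $s$. The path of each $v\in B$ has at least $L$ early pointers. If any of them selects a slot owned by a descendant of $S$, then $v$ is a descendant of $S$. Different paths use different pointers. Thus $U(S)$ is dominated by a binomial variable with mean at most $n(cr)^{-\gamma}$.

For a large constant $C_2$, Chernoff's bound shows that $U(S)>C_2nr^{-\gamma}$ has probability at most $2^{-nr^{-\gamma}}$. Moreover,

$$
nr^{-\gamma}\ge\frac n\Lambda=\frac nt\cdot\frac kr\ge k\Lambda^{1/h-1/\gamma}\ge k\Lambda^{1/(2h)}.
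$$

Put $\beta=\min\{1/15,1/(2h)\}$. Each $S$ fails with probability at most $3\exp(-ck\Lambda^\beta)$. Since $k\ge K$, there are at most $(et/k)^k\le(e\Lambda)^k$ sets of size $k$. For large $\Lambda_0$, the total failure probability is at most

$$
\sum_{k\ge\max\{1,K\}}3\exp(-ck\Lambda^\beta/2)\le C\exp(-ct^\beta/2)=o(1).
$$

The last inequality uses $\max\{1,K\}\Lambda^\beta\ge(K\Lambda)^\beta=t^\beta$. ∎

### 4.5 Proof of Theorem 3.1(3) and (1)

*Part (3).* Choose a constant $\kappa\in(0,1]$ with $C_2\kappa^\gamma\le c_B/2$. Choose $t=\Theta(n^\nu)$ so that $\kappa/2\le K\le\kappa$. Then $\Lambda\to\infty$, so (4) holds and Lemma 4.6 applies to singletons.

Every $u\in A$ is therefore an ancestor of at least $c_Bn/2$ vertices of $B$. Hence, w.h.p., there are at least $cn^{1+\nu}=cn^2\varepsilon_0$ perfect pairs. The order $\prec$ has guaranteed error zero, which proves (3).

*Part (1).* By part (3), we may assume $\varepsilon\ge c\varepsilon_0$. Put $t=\lceil C_3\varepsilon n\rceil$, with $C_3$ so large that $t\ge n^\nu$ and $c_Ac_BC_3\ge1$. Then $K\ge1$.

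If $\Lambda<\Lambda_0$, then $\varepsilon$ is bounded below by a constant, and the claim holds on enlarging $C$. Otherwise, let $\sigma=A\times B$. The two sets are disjoint, so $\sigma$ is a partial order. W.h.p., $|\sigma|\ge c_Ac_Btn\ge\varepsilon\binom n2$.

Assume the conclusion of Lemma 4.6, and take any $\tau\in\Gamma$. List $A$ as $u_1,u_2,\dots$, from latest to earliest under $\tau$. A vertex of $B$ that precedes $u_k$ under $\tau$ cannot be a descendant of any of $u_1,\dots,u_k$. So the number of wrong pairs is at most

$$
\sum_{k=1}^{|A|}U(\{u_1,\dots,u_k\}).
$$

The summands are nonincreasing. Put $k_1=\lfloor\Lambda^{1/\gamma}K\rfloor$, so that $k_1\ge\Lambda^{1/\gamma}K/2\ge K$. We split the sum into three ranges.

- The terms with $k<K$ contribute at most $nK$.
- The terms with $K\le k\le k_1$ contribute at most $C_2n\sum_{k\ge K}(k/K)^{-\gamma}\le2C_2nK$.
- Each term with $k>k_1$ is at most $2^\gamma C_2n/\Lambda$. There are at most $t$ such terms, so they contribute at most $2^\gamma C_2nK$.

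The total is at most $CnK$, simultaneously for all $\tau\in\Gamma$. Therefore

$$
\operatorname{err}(\sigma)\le CK/t=C(t/n)^h\le C'\varepsilon^h.\qquad∎
$$

### 4.6 Proof of Theorem 3.2

Given the labels and pointers, $A$ and $B$ are computable in polynomial time. The guaranteed error of $A\times B$ does not depend on which labels were used to find the sets. It therefore suffices to generate labels and pointers with the correct conditional law.

Parallel edges make the posterior on $\Gamma$ slightly nonuniform, and we correct for this by rejection sampling. Let $P$ be the law $\mathcal{PA}(n,m)$. Let $Q$ be the variant in which degrees are updated after each edge.

For a feasible labeled graph $G'$, let $\mu_{s,k}$ be the number of edges from $s+1$ to $k$, and let $d_{s,k}=\deg_s(k)$. Writing $x^{\overline\mu}$ for the rising factorial, we have $P(G')=D_n\,Q(G')\,\alpha(G')$, where

$$
\alpha(G')=\prod_{s,k}\frac{d_{s,k}^{\mu_{s,k}}}{d_{s,k}^{\overline{\mu_{s,k}}}}\le1,\qquad
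D_n=\prod_{s<n}\frac{(2ms)^{\overline m}}{(2ms)^m}\le(en)^{(m-1)/4}.
$$

The rising factorials in $Q$ telescope at each vertex. Hence $Q$ is constant on the class $\mathcal C$ of feasible relabelings of the observed graph.

Huber's algorithm [17] draws an exactly uniform linear extension in expected time $O(n^3\log n)$. Draw one, and accept it with probability $\alpha$ of the relabeled graph. An accepted history has exactly the posterior law.

The acceptance probability is $P(\mathcal C)/(D_nQ(\mathcal C))$. The classes with $P(\mathcal C)<Q(\mathcal C)/n$ have total $P$-probability at most $1/n$. So w.h.p. one of $\lceil n^2D_n\rceil$ trials is accepted, and we stop after that many.

Finally, put the edges of each vertex in uniformly random order. Let each edge select uniformly among the slots that its target owned just before the vertex arrived. This gives the conditional law of the pointers, and Section 4.5 applies. ∎

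### 4.7 Proof of Theorem 3.4

*Upper bound.* For $D\subseteq[n]$, set

$$
f(v)=|[v-1]\setminus D|,\qquad I(D)=\sum_{v\in D}f(v).
$$

Every vertex has degree at least $m$. Exposing the vertices in order, the probability that $D$ contains all parents of its members is at most $\exp(-mI(D)/(2n))$.

If $D=\{v_1<\dots<v_t\}$, then $f(v_i)=v_i-i$ is nondecreasing in $i$. So the sets with $|D|=t$ and $I(D)=I$ inject into the partitions of the integer $I$. There are at most $\exp(\pi\sqrt{2I/3})\le\exp(2.57\sqrt I)$ of these [18].

When $\sqrt I\ge5.2n/m$, we have $mI/(2n)\ge2.6\sqrt I$. Taking a union bound over $t$ and $I$, every parent-closed set has $\sqrt{I(D)}<5.2n/m$, except with probability at most $n^3e^{-0.15n/m}$.

For $|D|=t$, the sets $D\setminus[t]$ and $[t]\setminus D$ have equal size, and the square of that size is at most $I(D)$. For any $\tau\in\Gamma$, the set $D_t$ of its first $t$ vertices is parent-closed. Therefore

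$$
\sum_v|\tau(v)-v|=\sum_{t=1}^{n-1}|D_t\,\triangle\,[t]|\le\frac{20.8}m\binom n2.
$$

The number of inversions of $\tau$ is at most the left side [19]. The triangle inequality then gives the bound $42/m$.

*Lower bound.* For $2\le u<v$, let $z_s$ be the fraction of the total degree of $G_s$ held by $[u-1]$. Then $z_{u-1}=1$ and

$$
\mathbb E[z_{s+1}\mid G_s]=z_s\frac{2s+1}{2s+2}\ge z_s\sqrt{\frac s{s+1}}.
$$

By Jensen's inequality, all parents of $v$ are older than $u$ with probability

$$
\mathbb Ez_{v-1}^m\ge\Big(\frac{u-1}{v-1}\Big)^{m/2}.
$$

The expected fraction of such pairs is at least $2/(m+2)-o(1)$. Neither orientation of such a pair is 1-protected. So the history of Lemma 4.2 with $j=1$ contradicts either orientation with probability at least $1/4$. Every total order must orient all these pairs, which proves the claim. ∎

### 4.8 Proof of Corollary 3.5

The bounds on the number of perfect pairs are (1) and the proof of Theorem 3.1(3).

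For the lower bound on dimension, apply Theorem 3.1(1) with $\varepsilon=\varepsilon_0\log n$. By (1), w.h.p. at least half the pairs of the resulting order are imperfect. A family of histories realizing $\prec$ must reverse each of them. One history reverses at most a fraction $C\varepsilon^h$ of the order's pairs. So the family has at least $c\varepsilon^{-h}=cn^\nu/(\log n)^h$ members.

For the upper bound, Lemma 4.1 gives $\mathbb E\,N(\lceil n^\nu\rceil,v)^\ell\le C_\ell n^{\ell\nu}$ for all $\ell$ and all $v>\lceil n^\nu\rceil$. By a union bound, for each fixed $\delta>0$, w.h.p. every vertex has fewer than $j=\lceil n^{\nu+\delta}\rceil$ ancestors. Then only perfect pairs are $j$-protected.

As in [11], take $\lceil3e(j+1)\log n\rceil$ independent random histories, here drawn from Lemma 4.2. With probability at least $1-1/n$, every imperfect pair is reversed by one of them. ∎

## 5 CONCLUSIONS

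For fixed $m\ge2$, a typical preferential attachment graph forces much more about its past than its perfect pairs reveal. At every density $\varepsilon\gg n^{-2/(m+1)}$, some partial order has error $O(\varepsilon^{(m-1)/2})$ in all feasible histories, and no partial order achieves a smaller order of error. For trees, guaranteed precision at constant density cannot exceed $1/2+o(1)$.

We have not determined the leading constant in Theorem 3.1, and the constants in our construction are far from practical. Algorithm 1 also meets its guarantee with high probability without certifying it for the graph at hand. Whether the same rate can be certified in polynomial time remains open.
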